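# Exact minimax deconvolution on $SO(N)$, $N\ge 3$, for every known error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the asymptotic minimax $L^2$ risk, constant included, of deconvolution density estimation on $SO(N)$, $N\ge3$, and on every compact connected semisimple Lie group. The error distribution is known but otherwise arbitrary. When it does not identify the density, the target is the identifiable part. The smoothness class is a ball in any monotone norm of the sizes of the Fourier components that dominates a Sobolev norm of positive order. One estimator attains the exact risk simultaneously over all Sobolev balls and Besov balls $B^s_{2,q}$, $s>0$, $1\le q\le\infty$. The formula fails for some errors on $SO(2)$. For Rosenthal's half-turn errors on $SO(5)$ and $SO(7)$, the minimax rates are polynomially faster than the bounds of Kim (1998).

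## 1. Introduction

In Euclidean deconvolution one observes a sample from

$$\int f(y-x)\,\mu(dx),\tag{1.1}$$

where the error distribution $\mu$ is known and the density $f$ is to be estimated. The usual theory assumes that the characteristic function of $\mu$ has no zeros and decays regularly.

For orientation data, addition is replaced by composition of rotations, and the characteristic function by matrices $\hat\mu(j)$ of growing order $d_j$. Kim (1998) initiated the study of this problem on $SO(N)$. His Theorem 3.2 assumes that $\|\hat\mu(j)^{-1}\|_{\rm op}=O(d_j^u)$, that the observed density is bounded, and that $f$ has $s\ge1$ square-integrable derivatives. It bounds the mean integrated squared error by a multiple of

$$n^{-2s/[2s+(\dim SO(N)-k)u+\dim SO(N)]},\qquad k=\lfloor N/2\rfloor,\tag{1.2}$$

for an estimator tuned to $s$. Kim and Richards (2001) and, in a white noise model, Koo and Kim (2008a) obtained optimal rates on compact Lie groups. They assume matching polynomial or exponential bounds on $\hat\mu(j)$ and its inverse. Natural errors, including the $SO(5)$ example in Kim's paper, do not satisfy such bounds.

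We show that for $N\ge3$ no condition on $\mu$ is needed, even for the exact constant and for adaptation. The reason is that convolution commutes with left translation. Every singular value of $\hat\mu(j)$ therefore occurs at least $d_j$ times in the convolution operator, and $d_j$ grows at least linearly with the frequency. However irregular the singular values may be, each belongs to a block of coefficients with a common noise level, and these blocks become large enough for Stein shrinkage to be asymptotically optimal.

Section 2 prepares the Fourier analysis and the smoothness classes. Section 3 defines the estimator and states the results. Section 4 treats examples, and Section 5 discusses earlier work. Proofs are in Section 6, and the Appendix derives the required facts about dimensions and characters.

## 2. Preparation

Let $G$ be a compact connected Lie group of rank $k$, with unit Haar measure and a bi-invariant metric. Let $U_j$, $j\in J$, be its nontrivial irreducible unitary representations. Write $d_j$ for the dimension of $U_j$, $\chi_j$ for its character, and $\lambda_j>0$ for the eigenvalue of $-\Delta$ on its entries. Put

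$$\hat f(j)=\int_G U_j(g^{-1})f(g)\,dg,\qquad \hat\mu(j)=\int_G U_j(g^{-1})\,\mu(dg).$$

We write $x\ll y$ for $x=O(y)$, $x\asymp y$ for $x\ll y\ll x$, and $x\sim y$ for $x/y\to1$.

Let $\mathcal E_j$ be the real span of the real and imaginary parts of the entries of $U_j$. Let $J_0\subset J$ contain one member of each conjugate pair $\{j,\bar j\}$. By the Peter–Weyl theorem, a square-integrable density has the orthogonal expansion $f=1+\sum_{j\in J_0}f_j$, with $f_j\in\mathcal E_j$.

**2.1. Specialization to semisimple groups.** The group $SO(N)$ is semisimple when $N\ge3$. On it we use the metric $-\frac12\operatorname{tr}(AB)$, as in Kim (1998). Semisimplicity enters only through the following fact.

**Lemma 2.1.** *If $G$ is semisimple, then*

$$\lambda_j^{1/2}\ll d_j\ll\lambda_j^{(\dim G-k)/4},\qquad \sum_{\lambda_j\le T}d_j^2\ll T^{\dim G/2}.$$

*In particular, $\sum_j d_j\lambda_j^A\exp(-cd_j^{1/4})<\infty$ for all $A,c>0$.*

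**2.2. Smoothness classes.** A *gauge* is a map $\nu:[0,\infty)^{J_0}\to[0,\infty]$ that is coordinatewise nondecreasing, positively homogeneous, subadditive and finite at each unit vector $e_j$, and that satisfies

$$\sum_{j\in J_0}\lambda_j^{s_0}x_j^2\le C_0\,\nu(x)^2\quad\text{for some }s_0>0,\ C_0<\infty.\tag{2.1}$$

The corresponding class is

$$\mathcal F=\{f\in L^2(G):\ f\text{ is a density},\ \nu((\|f_j\|_2)_j)\le1\}.$$

Put $\tau_j=\nu(e_j)^{-2}$, so that $\|f_j\|_2^2\le\tau_j\le C_0\lambda_j^{-s_0}$ on $\mathcal F$. The gauge is *polynomial* if $\tau_j\ge c\lambda_j^{-A}$ for some $c,A>0$.

For $s,L>0$, the Sobolev ball $\mathcal F(s,L)$ has $\nu(x)=L^{-1}(\sum_j\lambda_j^sx_j^2)^{1/2}$. For $1\le q\le\infty$, the Besov ball $B^s_{2,q}$ has

$$\nu(x)=L^{-1}\Big\|\Big(2^{ls}\Big(\sum_{4^l\le\lambda_j<4^{l+1}}x_j^2\Big)^{1/2}\Big)_{l\in\mathbf Z}\Big\|_{\ell^q}.$$

Both gauges are polynomial. Analytic classes, with weights $\exp(c\lambda_j^{1/2})$ in place of $\lambda_j^s$, have gauges that are not polynomial.

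## 3. The deconvolution problem and main results

We observe independent copies $Y_1,\dots,Y_n$ of $Y=X\varepsilon$. Here $X$ has density $f\in\mathcal F$, and $\varepsilon$ is independent of $X$ with known distribution $\mu$. The density of $Y$ is

$$Kf(y)=\int_G f(yg^{-1})\,\mu(dg),\qquad \widehat{Kf}(j)=\hat\mu(j)\hat f(j).$$

The operator $K$ is a contraction on $L^2$ and on $L^\infty$. It preserves each $\mathcal E_j$ and commutes with left translations.

Let $f^\mu$ be the orthogonal projection of $f$ on $(\ker K)^\perp$. This is exactly the part of $f$ determined by the distribution of $Y$, and $f^\mu=f$ when all $\hat\mu(j)$ are invertible. The minimax risk is

$$R_n=\inf_{\tilde f}\sup_{f\in\mathcal F}E\|\tilde f-f^\mu\|_2^2,$$

where the infimum is over all estimators.

A *block* $\mathcal V_a$ is an eigenspace, with eigenvalue $b_a^2>0$, of the restriction of $K^*K$ to some $\mathcal E_j$. We take $b_a>0$, put $D_a=\dim\mathcal V_a$, and write $d_a,\lambda_a,\tau_a$ for $d_j,\lambda_j,\tau_j$. Let $\phi_a=(\phi_{a1},\dots,\phi_{aD_a})$ be an orthonormal basis of $\mathcal V_a$. Then $\psi_a=K\phi_a/b_a$ is an orthonormal basis of $K\mathcal V_a$. Define

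$$\theta_a=\int_G f\phi_a,\qquad Z_a=\frac1{nb_a}\sum_{l=1}^n\psi_a(Y_l),\qquad v_a=\frac{D_a}{nb_a^2}.$$

Then $f^\mu=1+\sum_a\langle\theta_a,\phi_a\rangle$ and $EZ_a=\theta_a$.

Let $\Theta$ be the set of nonnegative sequences $t=(t_a)$ with $\nu\big(((\sum_{\mathcal V_a\subset\mathcal E_j}t_a)^{1/2})_j\big)\le1$. The quantity that will give the risk is

$$P_n=\sup_{t\in\Theta}\sum_aH(t_a,v_a),\qquad H(t,v)=\frac{tv}{t+v}.\tag{3.1}$$

To construct the estimator, take cutoffs $\omega_j\in(0,1]$ such that

$$\tau_j/\omega_j\to0\ \text{ as }\lambda_j\to\infty,\qquad \omega_j/\tau_j\ll\lambda_j^A\ \text{ for some }A>0.\tag{3.2}$$

The choice $\omega_j=\min(1,\lambda_j\tau_j)$ is always allowed. The choice $\omega_j\equiv1$ is allowed for every polynomial gauge. With $\omega_a=\omega_j$ for $\mathcal V_a\subset\mathcal E_j$, put

$$\theta_a^*=\Big(1-\frac{(1+2D_a^{-1/8})v_a}{|Z_a|^2}\Big)_+Z_a,\qquad
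\hat\theta_a=\begin{cases}Z_a,&v_a\le\omega_ae^{-d_a},\\ \theta_a^*,&\omega_ae^{-d_a}<v_a\le\omega_a,\\ 0,&v_a>\omega_a.\end{cases}\tag{3.3}$$

The estimator is $f_n^\omega=1+\sum_a\langle\hat\theta_a,\phi_a\rangle$. For semisimple $G$ the sum is finite, because $v_a\ge d_a/n$ (Lemma 6.1).

**3.1. Minimax results.** The main theorem is uniform in the error distribution.

**Theorem 3.1.** *Let $G$ be compact, connected and semisimple, for example $SO(N)$ with $N\ge3$. Let $\nu$ be a gauge and let $\omega$ satisfy (3.2). For every $\delta>0$ there is $\eta=\eta(G,\nu,\omega,\delta)>0$ such that*

$$(1-\delta)P_n\le R_n\le\sup_{f\in\mathcal F}E\|f_n^\omega-f^\mu\|_2^2\le(1+\delta)P_n$$

*for all $n\ge1$ and all probability measures $\mu$ with $P_n\le\eta$. For each fixed $\mu$ other than Haar measure, $0<P_n\to0$, and hence $R_n\sim P_n$.*

Under Haar measure $f^\mu=1$, and there is nothing to estimate. Taking $\omega\equiv1$ gives adaptation.

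**Corollary 3.2.** *Let $G$ be semisimple and let $\mu$ be any probability measure other than Haar measure. The estimator with $\omega\equiv1$, which depends only on the data and on $\mu$, has maximal risk $(1+o(1))R_n$ over every class with a polynomial gauge.*

For Sobolev balls, everything depends on the single function

$$V(m)=\sum_{j\in J:\ \lambda_j\le m^2}d_j\|\hat\mu(j)^+\|_{\rm HS}^2,\tag{3.4}$$

where $+$ denotes the Moore–Penrose inverse and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm.

**Theorem 3.3.** *Let $G$ be semisimple, let $\mu$ differ from Haar measure, and let $\mathcal F=\mathcal F(s,L)$ with $s,L>0$. Let $m_n$ be the solution of $\int x^s(m_n^s-x^s)_+\,dV(x)=nL^2$. Then*

$$R_n\sim P_n=\frac1n\int\big(1-(x/m_n)^s\big)_+\,dV(x),\tag{3.5}$$

*and $Q_n/4\le P_n\le Q_n$, where $Q_n=\inf_{m>0}\{L^2m^{-2s}+V(m)/n\}$. If $V(m)\sim Am^\gamma$ with $A,\gamma>0$, then*

$$R_n\sim\Big(\frac{L^2(2s+\gamma)}{\gamma}\Big)^{\gamma/(2s+\gamma)}\Big(\frac{As}{(s+\gamma)n}\Big)^{2s/(2s+\gamma)}.\tag{3.6}$$

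If $\|\hat\mu(j)^{-1}\|_{\rm op}\ll d_j^u$, then Lemma 2.1 gives $V(m)\ll m^{(\dim G-k)u+\dim G}$. For $N\ge3$ we thus recover (1.2) for every real $s>0$, without boundedness of the observed density and without knowledge of $s$.

Finally, semisimplicity is necessary.

**Theorem 3.4.** *Let $G$ be a compact connected Lie group that is not semisimple, for example $SO(2)$, and let $\mathcal F=\mathcal F(s,L)$. There is an error distribution with a continuous density and all $\hat\mu(j)$ invertible for which $\liminf_nR_n/P_n<1$.*

## 4. Applications and examples

Throughout this section $\mathcal F=\mathcal F(s,L)$, and $g_\varphi$ is the rotation by the angle $\varphi$ in the first coordinate plane.

**4.1. Rotation by a fixed angle in $SO(3)$.** Suppose the error is a rotation by $\varphi\in(0,\pi]$ about a uniformly distributed axis. Then

$$\hat\mu(j)=\frac{\sin((j+\frac12)\varphi)}{(2j+1)\sin(\varphi/2)}\,\mathbf I,\qquad j=1,2,\dots.$$

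For $\varphi=\pi$ we get $V(m)\sim16m^5/5$, so (3.6) supplies the constant and shows that (1.2) is the right order, with $u=1$.

For irrational $\varphi/\pi$, the size of $\hat\mu(j)$ depends on the rational approximations to $\varphi/\pi$ and need not have a polynomial lower bound. This is the difficulty met in boxcar deconvolution on the circle [Johnstone and Raimondo (2004)]. On $SO(3)$, formula (3.5) is exact and is attained adaptively for every such angle.

**4.2. Rosenthal's half-turn errors.** Let $\mu$ be the $p$-fold convolution, $p\ge1$, of the uniform distribution on the conjugacy class of $g_\pi$ [Rosenthal (1994)]. Then $\hat\mu(j)=(\chi_j(g_\pi)/d_j)^p\,\mathbf I$.

**Proposition 4.1.** *(i) For $N=5$, all $\hat\mu(j)$ are invertible and $V(m)\sim A_5m^{6p+10}$, where*

$$A_5=\frac1{18}\Big(\frac43\Big)^{2p}\int_{|x|\le1}x_1^2x_2^2(x_1^2-x_2^2)^2\,|x_1x_2(x_1+x_2)|^{2p}\,dx.$$

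*(ii) For $N=7$, all $\hat\mu(j)$ are invertible and $V(m)\sim A_7m^{12p+20}$ for some $A_7\in(0,\infty)$. Along a sequence of $j$ one has $\|\hat\mu(j)^{-1}\|_{\rm op}\asymp\lambda_j^{3p}\asymp d_j^{2p/3}$.*

*(iii) For $N=9$ and for every even $N\ge4$, some $\hat\mu(j)$ vanishes.*

On $SO(5)$ the minimax rate is therefore $n^{-s/(s+3p+5)}$, whereas Kim (1998, Section 4.2) obtained $n^{-s/(s+4p+5)}$.

On $SO(7)$ the minimax rate is $n^{-2s/(2s+12p+20)}$, which the operator norm bounds cannot deliver. Indeed, a bound $\|\hat\mu(j)^{-1}\|_{\rm op}\ll d_j^u$ leads to $\gamma=18u+21$, and a bound $\|\hat\mu(j)^{-1}\|_{\rm op}\ll\lambda_j^{\beta/2}$ leads to $\gamma=2\beta+21$. By (ii), both values are at least $12p+21$.

Part (iii) shows that Kim's argument for $SO(5)$ does not extend to all $N$, as he had suggested it should. Theorem 3.1 still gives the exact risk for $f^\mu$ in these cases.

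## 5. Discussion

The closest results on groups are those cited in Section 1 and Jeon, Park and Van Keilegom (2022), who study density and regression estimators on Lie groups, also with an unknown error distribution. For the sphere, see Kim and Koo (2002) and Kerkyacharian, Pham Ngoc and Picard (2011). Exact constants are known for supersmooth errors on the circle and the sphere [Efromovich (1997); Kim, Koo and Park (2004)] and for spherical inverse problems with regular spectra [Koo and Kim (2008b)].

Klopp and Noskov (2026) use the growth of eigenspace dimensions to obtain minimax rates for block shrinkage on compact manifolds, including $SO(3)$, without measurement error. Their block variation norms of positive order define polynomial gauges. We know of no earlier theorem that gives the exact risk, or exact adaptation, for every error distribution on a compact Lie group.

Several ingredients are borrowed.

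- The function $H$ and the optimization leading to (3.5) are due to Pinsker (1980).
- Exact density estimation and blockwise shrinkage go back to Efromovich and Pinsker; see Efromovich and Pinsker (1982).
- The rule $\theta_a^*$ is the penalized Stein rule of Cavalier and Tsybakov (2001, 2002). Rigollet (2006) applied blockwise Stein shrinkage to densities.
- Describing the risk over Besov classes by least favorable second moments follows Donoho and Johnstone (1998).
- The lower bound uses the van Trees inequality, as in Gill and Levit (1995).
- Theorem 3.4 rests on the familiar suboptimality of linear rules for a bounded mean [Donoho, Liu and MacGibbon (1990)].

The new points are the use of the singular spaces of $K$ as blocks, the treatment of low frequencies that makes both bounds uniform in $\mu$, and the resulting characterization of semisimple groups.

The lower bound uses only densities uniformly close to 1. An additional constraint $\|f\|_\infty\le B$, with $B>1$, therefore leaves the asymptotic risk unchanged. Our results concern a fixed group, a known $\mu$ and $L^2$ loss. For gauges that are not polynomial, the cutoffs $\omega_j$ depend on the class and we do not claim adaptation.

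## 6. Proofs

Except in the proof of Theorem 3.4, $G$ is semisimple. We write $P=P_n$ and use

$$\tfrac12\min(t,v)\le H(t,v)\le\min(t,v),\qquad H(ct,v)\ge cH(t,v)\quad(0\le c\le1).$$

The sequence equal to $\tau_a$ at $a$ and zero elsewhere belongs to $\Theta$. Hence

$$\min(v_a,\tau_a)\le2P\quad\text{for every block }a.\tag{6.1}$$

**Lemma 6.1.** *For any compact connected Lie group, $D_a\ge d_a$, and $\mathcal E_j$ contains at most $2d_j$ blocks. At every point of $G$,*

$$|\phi_a|^2=|\psi_a|^2=D_a,\qquad\sum_i|\nabla\phi_{ai}|^2=\lambda_aD_a.$$

*Moreover, $E|Z_a-\theta_a|^2=v_a-|\theta_a|^2/n$ and $\sum_{\lambda_a\le m^2}v_a=V(m)/n$.*

**Proof.** Both $K$ and $K^*$ commute with left translations, so $\mathcal V_a$ and $K\mathcal V_a$ are left invariant. The complexification of $\mathcal E_j$ has dimension at most $2d_j^2$, and under left translation it is a sum of irreducible representations of dimension $d_j$. This proves the first sentence.

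The three sums of squares do not depend on the orthonormal basis, and a left translation is an isometry carrying one such basis to another. They are therefore constant, and integration gives their values. The variance formula follows from $|\psi_a|^2=D_a$.

Finally, $K$ multiplies $\hat f(j)$ on the left by $\hat\mu(j)$. Each singular value of $\hat\mu(j)$ thus occurs $d_j$ times on the complex span of the entries of $U_j$, which gives the last identity. $\square$

We use the following result of Klein and Rio (2005, Theorems 1.1(c) and 1.2(c) and Corollary 1.1). Let $S=\sup_h\sum_{l=1}^nh(Y_l)$, where $h$ ranges over a countable class with $Eh(Y)=0$, $|h|\le B$ and $nEh(Y)^2\le\Sigma$. Then $\operatorname{Var}S\le\Sigma+2B\,ES$, and for $x>0$,

$$\Pr(|S-ES|\ge x)\le2\exp\Big(-\frac{x^2}{2\Sigma+4B\,ES+3Bx}\Big).\tag{6.2}$$

**Lemma 6.2.** *If $\|f\|_2\le M$ and $D_a\le n$, then*

$$E|\theta_a^*-\theta_a|^2\le(1+CD_a^{-1/8})H(|\theta_a|^2,v_a)+Cv_a\exp(-cD_a^{1/4}),$$

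*where $C,c>0$ depend only on $M$.*

**Proof.** Drop the index $a$, and put $\xi=(Z-\theta)/\sqrt v$ and $\epsilon=D^{-1/8}$. Since $|\theta^*-Z|^2\le(1+2\epsilon)v$, we always have

$$|\theta^*-\theta|^2\le2v(|\xi|^2+3).\tag{6.3}$$

As $E|\xi|^2\le1$, this settles the lemma for bounded $D$. We may therefore assume that $D$ exceeds a constant depending on $M$, and in particular that $\epsilon\le1/4$.

For a unit vector $u$, the function $\langle u,\psi\rangle$ has $L^2$ norm 1 and supremum at most $\sqrt D$. Hence

$$E\langle u,\psi(Y)\rangle^2\le\sqrt D\int|\langle u,\psi\rangle|\,Kf\le M\sqrt D.$$

Now $\langle u,\xi\rangle=\sum_lh_u(Y_l)$ with $h_u=\langle u,\psi-E\psi(Y)\rangle/\sqrt{nD}$. These functions satisfy the conditions of (6.2) with $B=2D^{-1/2}$ and $\Sigma=MD^{-1/2}$. Letting $u$ range over a countable dense subset of the unit sphere gives

$$\Pr\big(\big||\xi|-E|\xi|\big|\ge x\big)\le2\exp\Big(-\frac{x^2D^{1/2}}{2M+8+6x}\Big).$$

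In particular $E|\xi|^4\le C$. A single $u$ gives the same bound for $\Pr(|\langle u,\xi\rangle|\ge x)$.

By Lemma 6.1, $1-M^2/D\le E|\xi|^2\le1$. Together with the variance bound, this yields

$$1\ge E|\xi|\ge(E|\xi|)^2\ge1-M^2/D-(M+4)D^{-1/2}\ge1-\epsilon/6.$$

Taking $x=\epsilon/6$, we find that the event

$$\Omega=\big\{\big||\xi|^2-1\big|\le\epsilon,\ \ |\langle\xi,\theta\rangle|\le\epsilon|\theta|\big\}$$

has $\Pr(\Omega^c)\le4\exp(-cD^{1/4})$. By (6.3) and the Cauchy–Schwarz inequality, the contribution of $\Omega^c$ to the risk has the form of the last term in the lemma.

Put $y=|\theta|^2/v$ and $q=(1+2\epsilon)/(1-2\epsilon)$, and write $\theta^*=wZ$. Since $2\sqrt y\le1+y$, on $\Omega$ we have

$$(1-2\epsilon)(1+y)\le|Z|^2/v\le(1+2\epsilon)(1+y).$$

Hence $w\le y/(1+y)$ and $1-w\le q/(1+y)$. It follows that, on $\Omega$,

$$\frac{|\theta^*-\theta|^2}{v}\le(1+\epsilon)w^2+(1-w)^2y+2w(1-w)\epsilon\sqrt y\le(q^2+q\epsilon)\frac y{1+y}.$$

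Since $vy/(1+y)=H(|\theta|^2,v)$ and $q^2+q\epsilon\le1+C\epsilon$, the lemma follows. $\square$

The next lemma handles the blocks that are too small for concentration.

**Lemma 6.3.** *Let $0<\delta<1$, and let $\mathcal A$ be a finite set of blocks with $\sum_{a\in\mathcal A}(v_a/\tau_a)^{1/2}\le\delta^{3/2}$. For $t\in\Theta$, put $t'_a=v_a/\delta$ on $\mathcal A$ and $t'_a=(1-\delta)^2t_a$ elsewhere. Then $t'\in\Theta$ and*

$$\sum_{a\in\mathcal A}v_a+\sum_{a\notin\mathcal A}H(t_a,v_a)\le(1-\delta)^{-2}P.$$

**Proof.** By monotonicity and subadditivity, the value of $\nu$ associated with $t'$ is at most $1-\delta+\sum_{\mathcal A}(v_a/(\delta\tau_a))^{1/2}\le1$. On $\mathcal A$ we have $H(t'_a,v_a)=v_a/(1+\delta)\ge(1-\delta)^2v_a$. Elsewhere $H(t'_a,v_a)\ge(1-\delta)^2H(t_a,v_a)$. Now sum and use (3.1). $\square$

**Lemma 6.4.** *Let $\vartheta\in\mathbf R^D$ have density $\Pi$ proportional to $(1-|\vartheta|^2/r^2)_+^{2\sqrt D}$. Then, for each coordinate $i$ and each $u\in\mathbf R^D$,*

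$$E(\partial_i\log\Pi)^2=\frac{\kappa(D)D}{r^2},\qquad Ee^{\langle u,\vartheta\rangle}\le e^{r^2|u|^2/(2D)},$$

*where $\kappa(D)=(1+4D^{-1/2})/(1-\frac12D^{-1/2})\le10$.*

**Proof.** The variable $W=|\vartheta|^2/r^2$ has the beta distribution with parameters $D/2$ and $2\sqrt D+1$. Hence

$$E|\nabla\log\Pi|^2=\frac{16D}{r^2}E\frac W{(1-W)^2}=\frac{16D}{r^2}\cdot\frac{(D/2)(D/2+2\sqrt D)}{2\sqrt D\,(2\sqrt D-1)}=\frac{\kappa(D)D^2}{r^2}.$$

The first claim follows by symmetry. For the second, condition on $|\vartheta|\le r$. A coordinate of a uniform unit vector has zero odd moments, and its moment of order $2l$ is

$$\frac{(2l-1)!!}{D(D+2)\cdots(D+2l-2)}\le\frac{(2l-1)!!}{D^l}.$$

The right side is the corresponding moment of $N(0,1/D)$. $\square$

**Proof of Theorem 3.1.** Fix $\delta\in(0,1/4]$, and assume $P>0$, since otherwise there are no blocks. It suffices to prove both bounds with factors $1+O(\delta)$. Below, "$P$ small" means that $P$ is below a threshold depending only on $G,\nu,\omega,\delta$.

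For any fixed $\Lambda$, the number of blocks with $\lambda_a\le\Lambda$ is bounded independently of $\mu$. By (6.1), when $P$ is small,

$$v_a\le2P\le\omega_ae^{-d_a}\ \text{ whenever }\lambda_a\le\Lambda,\qquad\sum_{\lambda_a\le\Lambda}(v_a/\tau_a)^{1/2}\le\tfrac12\delta^{3/2}.\tag{6.4}$$

*Upper bound.* By (2.1), $\|f\|_2$ is bounded on $\mathcal F$. Let $C,c$ be the corresponding constants in Lemma 6.2. By (3.2) and Lemma 2.1, we can choose $\Lambda$ so that $\tau_j/\omega_j\le\delta$ and $Cd_j^{-1/8}\le\delta$ for $\lambda_j>\Lambda$, and so that

$$\sum_{\lambda_j>\Lambda}2d_j\Big(\frac{\omega_je^{-d_j}}{\tau_j}\Big)^{1/2}\le\frac{\delta^{3/2}}2,\qquad
4C\sum_{\lambda_j>\Lambda}d_j\max\Big(1,\frac{\omega_j}{\tau_j}\Big)e^{-cd_j^{1/4}}\le\delta.\tag{6.5}$$

Let $f\in\mathcal F$ and $t_a=|\theta_a|^2$, so that $t\in\Theta$. Consider the three cases in (3.3).

Let $\mathcal A$ be the set of blocks in the first case. By (6.4), it contains all blocks with $\lambda_a\le\Lambda$. By (6.4) and (6.5), it satisfies the hypothesis of Lemma 6.3. Each of its blocks has risk at most $v_a$.

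In the second case $v_a\le1$, so $D_a\le n$ and Lemma 6.2 applies. If $v_a\le\tau_a$, then (6.1) gives $v_a\le2P$. Otherwise it gives $\tau_a\le2P$, whence $v_a\le\omega_a\le2P\omega_a/\tau_a$. By (6.5), the remainder terms of Lemma 6.2 sum to at most $\delta P$.

In the third case $t_a/v_a\le\tau_a/\omega_a\le\delta$, and the loss is $t_a=(1+t_a/v_a)H(t_a,v_a)\le(1+\delta)H(t_a,v_a)$.

Adding the three contributions and applying Lemma 6.3,

$$E\|f_n^\omega-f^\mu\|_2^2\le\sum_{\mathcal A}v_a+(1+\delta)\sum_{\mathcal A^c}H(t_a,v_a)+\delta P\le\Big\{\frac{1+\delta}{(1-\delta)^2}+\delta\Big\}P.$$

*Lower bound: the prior.* Now choose $\Lambda$ so that $\kappa(d_j)\le1+\delta$ for $\lambda_j>\Lambda$. As $\kappa$ is decreasing, $\kappa(D_a)\le1+\delta$ for $\lambda_a>\Lambda$. Take $t\in\Theta$ with $\sum_aH(t_a,v_a)\ge(1-\delta)P$. Put $T=(C_0/(\delta P))^{1/s_0}$, which exceeds $\Lambda$ when $P$ is small. By (2.1), $\sum_{\lambda_a>T}t_a\le\delta P$, so

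$$\sum_{\lambda_a\le T}H(t_a,v_a)\ge(1-2\delta)P.\tag{6.6}$$

Form $t'\in\Theta$ as in Lemma 6.3, with $\mathcal A=\{a:\lambda_a\le\Lambda\}$; this is allowed by (6.4). For $\lambda_a\le T$ put $r_a^2=\min(t'_a,v_a/\delta)$, and discard the blocks with $r_a=0$. Then

$$\sigma^2:=\sum_ar_a^2\le\frac2\delta\sum_aH(t'_a,v_a)\le\frac{2P}\delta.\tag{6.7}$$

Draw independent vectors $\vartheta_a$ from the densities of Lemma 6.4, with dimensions $D_a$ and radii $r_a$. Let $\Pi$ be their joint density, and put $h_\vartheta=\sum_a\langle\vartheta_a,\phi_a\rangle$. On the event

$$\Omega_0=\{\|h_\vartheta\|_\infty\le\delta/2\},$$

the function $f=1+h_\vartheta$ is a density with $f^\mu=f$. It belongs to $\mathcal F$ because $|\vartheta_a|^2\le t'_a$.

We claim that $\Pr(\Omega_0^c)\le\delta^2$ when $P$ is small. By Lemmas 6.1 and 6.4, $Ee^{xh_\vartheta(g)}\le e^{x^2\sigma^2/2}$ for all real $x$ and all $g\in G$. Thus

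$$\Pr(|h_\vartheta(g)|>\delta/4)\le2\exp\{-\delta^3/(64P)\}.$$

By Lemmas 6.1 and 2.1,

$$\|\nabla h_\vartheta\|_\infty\le\sigma\Big(\sum_{\lambda_a\le T}\lambda_aD_a\Big)^{1/2}\le P^{-A}$$

for small $P$, where $A$ depends only on $G$ and $s_0$. There is a net of $G$ with mesh $\delta P^A/4$ and $O((\delta P^A)^{-\dim G})$ points. A union bound over this net proves the claim.

*Lower bound: the Bayes risk.* We extend the model to the whole support of the prior. Choose a $C^1$ function $\zeta$ with $|\zeta|\le\delta$, $|\zeta'|\le1$ and $\zeta(x)=x$ for $|x|\le\delta/2$. Given $\vartheta$, let the observations have density

$$p_\vartheta=\frac{1+\zeta(Kh_\vartheta)}{\int_G\{1+\zeta(Kh_\vartheta)\}}.$$

On $\Omega_0$ this equals $K(1+h_\vartheta)$, since $K$ is a contraction on $L^\infty$ and $\int Kh_\vartheta=0$.

The score for $\vartheta_{ai}$ is the centered version of $\zeta'(Kh_\vartheta)\,b_a\psi_{ai}/\{1+\zeta(Kh_\vartheta)\}$. Its variance is therefore at most $c_\delta b_a^2$, where $c_\delta=(1-\delta)^{-2}$.

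Let $\tilde f$ be any estimator. Let $\tilde\vartheta_a$ be the projection of $\int\tilde f\phi_a$ on the ball of radius $r_a$. The prior density is $C^1$ with compact support, and $p_\vartheta$ is positive and $C^1$ in $\vartheta$ with bounded derivatives. Integration by parts gives

$$E\Big[(\tilde\vartheta_{ai}-\vartheta_{ai})\,\partial_{ai}\log\Big\{\Pi(\vartheta)\prod_lp_\vartheta(Y_l)\Big\}\Big]=1.$$

The scores of the observations are conditionally independent and centered given $\vartheta$. The Cauchy–Schwarz inequality and Lemma 6.4 therefore yield

$$E|\tilde\vartheta_a-\vartheta_a|^2\ge\frac{D_a}{nc_\delta b_a^2+\kappa(D_a)D_a/r_a^2}=\Big(\frac{c_\delta}{v_a}+\frac{\kappa(D_a)}{r_a^2}\Big)^{-1}.$$

For $\lambda_a\le\Lambda$, the last bracket is at most $(c_\delta+10\delta)/v_a$. For $\lambda_a>\Lambda$, we have $r_a^{-2}\le c_\delta/t_a+\delta/v_a$ and $\kappa(D_a)\le1+\delta$, so the bracket is at most $(c_\delta+10\delta)(1/t_a+1/v_a)$. In both cases the risk of the block is at least $H(t_a,v_a)/(c_\delta+10\delta)$. The discarded blocks have $t_a=0$, so (6.6) gives

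$$E|\tilde\vartheta-\vartheta|^2\ge\frac{1-2\delta}{c_\delta+10\delta}\,P.$$

On the other hand, $|\tilde\vartheta-\vartheta|^2$ is at most $\|\tilde f-1-h_\vartheta\|_2^2$ and also at most $4\sigma^2$. Using the first bound on $\Omega_0$ and the second on $\Omega_0^c$, together with (6.7),

$$E|\tilde\vartheta-\vartheta|^2\le\sup_{f\in\mathcal F}E\|\tilde f-f^\mu\|_2^2+8\delta P.$$

Hence $R_n\ge\{(1-2\delta)/(c_\delta+10\delta)-8\delta\}P$, as required.

Finally, fix $\mu$ other than Haar measure. There is then at least one block, so $P_n>0$. For every $m$, (2.1) and Lemma 6.1 give $P_n\le V(m)/n+C_0m^{-2s_0}$, so $P_n\to0$. $\square$

**Proof of Theorem 3.3.** The integral defining $m_n$ is continuous in $m_n$ and, once positive, increases strictly to infinity. So $m_n$ exists, is unique, and tends to infinity.

We have $H(t,v)=\min_w\{w^2v+(1-w)^2t\}$, and $\Theta=\{t:\sum_a\lambda_a^st_a\le L^2\}$. Put $w_a=(1-\lambda_a^{s/2}m_n^{-s})_+$. For $t\in\Theta$,

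$$\sum_aH(t_a,v_a)\le\sum_aw_a^2v_a+L^2m_n^{-2s}.\tag{6.8}$$

The sequence $t_a=v_a(m_n^s\lambda_a^{-s/2}-1)_+$ satisfies $\sum_a\lambda_a^st_a=L^2$, by the definition of $m_n$. For this sequence $w_a=t_a/(t_a+v_a)$ is the minimizer, so equality holds in (6.8), and $H(t_a,v_a)=w_av_a$. With Theorem 3.1, this proves (3.5).

Choosing the weights $\mathbf 1\{\lambda_a\le m^2\}$ instead gives $P_n\le Q_n$. For $m=2^{-1/s}m_n$, the right side of (6.8) is at least $\frac14\{V(m)/n+L^2m^{-2s}\}$, so $P_n\ge Q_n/4$.

If $V(m)\sim Am^\gamma$, then $\int_0^mx^c\,dV(x)\sim A\gamma m^{\gamma+c}/(\gamma+c)$ for $c\ge0$. Therefore

$$nL^2\sim\frac{A\gamma s\,m_n^{2s+\gamma}}{(s+\gamma)(2s+\gamma)},\qquad P_n\sim\frac{As\,m_n^\gamma}{(s+\gamma)n}.$$

Eliminating $m_n$ gives (3.6). $\square$

**Proof of Theorem 3.4.** There is a homomorphism of $G$ onto the circle. Among its powers, choose one-dimensional representations $j_r$, $r\ge1$, with $\lambda_{j_{r+1}}>r^2\lambda_{j_r}$. Put $\tau^{(r)}=L^2\lambda_{j_r}^{-s}$.

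Start with numbers $c_j=c_{\bar j}>0$ such that $\sum_Jc_jd_j^2\le1$. Then $1+\sum_Jc_jd_j\chi_j$ is a continuous density with $\hat\mu(j)=c_j\mathbf I$. This remains true if we decrease some of the $c_j$, keeping them positive and symmetric.

We decrease $c_{j_1},c_{j_2},\dots$ in turn. At step $r$, let $B_r$ be the sum of $d_j^2c_j^{-2}$ over the $j\notin\{j_r,\bar j_r\}$ with $\lambda_j\le r^2\lambda_{j_r}$. Later steps do not affect $B_r$. Choose $n_r\ge r$ so large that $B_r/n_r\le\tau^{(r)}/r$ and that $(2/(n_r\tau^{(r)}))^{1/2}$ is below the current value of $c_{j_r}$. Make this number the new value of $c_{j_r}$ and $c_{\bar j_r}$.

At $n=n_r$, the two-dimensional block $\mathcal E_{j_r}$ has $v=\tau^{(r)}$, so $P_{n_r}\ge v/2$. Estimate the other blocks by $Z_a$ if $\lambda_a\le r^2\lambda_{j_r}$ and by zero otherwise. Their total risk is at most $v(r^{-1}+r^{-2s})$.

On $\mathcal E_{j_r}$ we have $|\theta|^2\le v$, and hence $E|Z/2-\theta|^2\le v/2$. Project $Z/2$ on the disc of radius $\sqrt v$. This lowers the loss by at least the squared distance from $Z/2$ to the disc, which is at least $v/4$ when $|Z-\theta|\ge4\sqrt v$.

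The vector $(Z-\theta)/\sqrt v$ is $n^{-1/2}$ times a sum of $n$ independent, identically distributed, centered planar vectors of length at most 2. For large $r$ these have second moment at least $1/2$, so one coordinate has variance at least $1/4$. By the Berry–Esseen theorem, for large $r$ and all $f\in\mathcal F$,

$$\Pr(|Z-\theta|\ge4\sqrt v)\ge p_0:=\Pr(N(0,1)\ge8).$$

Thus $R_{n_r}\le v(\frac12-\frac{p_0}4+r^{-1}+r^{-2s})$, and $\limsup_rR_{n_r}/P_{n_r}\le1-p_0/2$. $\square$

**Proof of Proposition 4.1.** Let $N=2k+1$, and put $z_i=j_i+k-i+\frac12$ and $x_i=z_i\sin(\pi z_i)$. This identifies the signatures $j$ with the $k$-element subsets of $\Gamma=\frac12+2\mathbf Z$, and $\lambda_j=|x|^2-|\rho|^2$, where $\rho$ is the value of $z$ at $j=0$. By the Appendix, $d_j$ is proportional to $|\prod_ix_i\prod_{i<l}(x_i^2-x_l^2)|$, and $\chi_j(g_\pi)/d_j$ is proportional to

$$S=\sum_i\frac1{x_i\prod_{l\ne i}(x_l^2-x_i^2)}.$$

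(i) For $k=2$ we get $S=1/\{x_1x_2(x_1+x_2)\}$, which never vanishes. Normalizing at $j=0$, where $x=(-\frac32,\frac12)$,

$$d_j=\tfrac23|x_1x_2(x_1^2-x_2^2)|,\qquad\frac{\chi_j(g_\pi)}{d_j}=\frac3{4x_1x_2(x_1+x_2)}.$$

The summand $d_j^2(\chi_j(g_\pi)/d_j)^{-2p}$ of $V$ is a homogeneous polynomial of degree $8+6p$ that vanishes on the diagonal. The grid $\Gamma^2$ has cells of area 4 and counts each signature twice. Convergence of Riemann sums gives (i).

(ii) For $k=3$, reduction to a common denominator gives

$$S=\frac{h}{x_1x_2x_3(x_1+x_2)(x_1+x_3)(x_2+x_3)},\qquad h=x_1+x_2+x_3\in\tfrac32+2\mathbf Z.$$

Again $S\ne0$. The summand of $V$ is a positive multiple of $|h|^{-2p}W(x)$, where

$$W(x)=\Big\{\prod_ix_i\prod_{i<l}(x_i^2-x_l^2)\Big\}^2\Big\{\prod_ix_i\prod_{i<l}(x_i+x_l)\Big\}^{2p}$$

is homogeneous of degree $18+12p$ and vanishes when two coordinates coincide.

For fixed $h$, the points of $\Gamma^3$ with coordinate sum $h$ form a translate of a fixed planar lattice. Sum $W$ over those points with $|x|^2\le m^2+|\rho|^2$, and divide by $m^{20+12p}$. The result is bounded uniformly in $h$ and $m\ge1$. As $m\to\infty$, it converges to a fixed positive multiple of the integral of $W$ over the unit disc of the plane $h=0$. This integral is positive because $W(1,2,-3)>0$. Since $\sum_h|h|^{-2p}<\infty$, dominated convergence gives $V(m)\sim A_7m^{12p+20}$.

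Along points with $h=-\frac12$ at bounded distance from $y(1,2,-3)$, $y\to\infty$, we have $|S|\asymp y^{-6}$, $d_j\asymp y^9$ and $\lambda_j\asymp y^2$. This gives the last assertion of (ii).

(iii) For $N=9$, the trace of $g_\pi$ on the irreducible representation $\Lambda^3\mathbf C^9$ is $\binom73-2\binom72+\binom71=0$. For $N=2k\ge4$, the character with signature $(k-1,\dots,1,0)$, evaluated at rotation angles $\varphi_1,\dots,\varphi_k$, is

$$\prod_{i<l}4\cos\frac{\varphi_i-\varphi_l}2\cos\frac{\varphi_i+\varphi_l}2.$$

It vanishes at $(\pi,0,\dots,0)$. $\square$

## Appendix: Dimensions and characters

We use Weyl's formulas; see Bröcker and tom Dieck (1985, Chapter VI). Identify $j$ with its highest weight, and let $\rho$ be half the sum of the $(\dim G-k)/2$ positive roots. Then

$$\lambda_j=|j+\rho|^2-|\rho|^2,\qquad d_j=\prod_{\alpha>0}\frac{\langle j+\rho,\alpha\rangle}{\langle\rho,\alpha\rangle}.$$

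Each factor of $d_j$ is at least 1 and is $O(|j+\rho|)$. When $G$ is semisimple the roots span the weight space, so the largest factor is at least a constant multiple of $|j+\rho|$. Also $\lambda_j\asymp|j+\rho|^2$ on $J$, and $O(T^{k/2})$ highest weights have $\lambda_j\le T$. This proves Lemma 2.1.

For $SO(2k+1)$, put $z=j+\rho$, where $\rho_i=k-i+\frac12$. The character at rotation angles $\varphi_1,\dots,\varphi_k$ is $\det[\sin z_i\varphi_l]/\det[\sin\rho_i\varphi_l]$.

Letting $\varphi_2,\dots,\varphi_k\to0$ replaces the last $k-1$ columns of the numerator by $z_i,z_i^3,\dots,z_i^{2k-3}$, and similarly in the denominator. Letting all angles tend to zero shows that $d_j$ is proportional to the determinant with columns $z_i,z_i^3,\dots,z_i^{2k-1}$, that is, to $\prod_iz_i\prod_{i<l}(z_i^2-z_l^2)$. Expanding the first determinant along its first column and dividing by the second, we find that $\chi_j(g_\varphi)/d_j$ is a multiple, not depending on $j$, of

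$$\sum_{i=1}^k\frac{\sin z_i\varphi}{z_i\prod_{l\ne i}(z_l^2-z_i^2)},\qquad 0<\varphi\le\pi.$$

This formula is due to Rosenthal (1994). At $\varphi=\pi$ the sum is the quantity $S$ used above.

## References

Bröcker, T. and tom Dieck, T. (1985). *Representations of Compact Lie Groups.* Springer, New York.

Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* **10** 247–282.

Cavalier, L. and Tsybakov, A. B. (2002). Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields* **123** 323–354.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

Efromovich, S. (1997). Density estimation for the case of supersmooth measurement error. *J. Amer. Statist. Assoc.* **92** 526–535.

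Efromovich, S. and Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission* **18** 175–189.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Jeon, J. M., Park, B. U. and Van Keilegom, I. (2022). Nonparametric regression on Lie groups with measurement errors. *Ann. Statist.* **50** 2973–3008.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* **32** 1781–1804.

Kerkyacharian, G., Pham Ngoc, T. M. and Picard, D. (2011). Localized spherical deconvolution. *Ann. Statist.* **39** 1042–1068.

Kim, P. T. (1998). Deconvolution density estimation on $SO(N)$. *Ann. Statist.* **26** 1083–1102.

Kim, P. T. and Koo, J.-Y. (2002). Optimal spherical deconvolution. *J. Multivariate Anal.* **80** 21–42.

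Kim, P. T., Koo, J.-Y. and Park, H. J. (2004). Sharp minimaxity and spherical deconvolution for super-smooth error distributions. *J. Multivariate Anal.* **90** 384–392.

Kim, P. T. and Richards, D. St. P. (2001). Deconvolution density estimation on compact Lie groups. *Contemp. Math.* **287** 155–171.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33** 1060–1077.

Klopp, O. and Noskov, F. (2026). Density estimation on compact manifolds under intrinsic spectral block variation. arXiv:2608.12637.

Koo, J.-Y. and Kim, P. T. (2008a). Asymptotic minimax bounds for stochastic deconvolution over groups. *IEEE Trans. Inform. Theory* **54** 289–298.

Koo, J.-Y. and Kim, P. T. (2008b). Sharp adaptation for spherical inverse problems with applications to medical imaging. *J. Multivariate Anal.* **99** 165–190.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

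Rigollet, P. (2006). Adaptive density estimation using the blockwise Stein method. *Bernoulli* **12** 351–370.

Rosenthal, J. S. (1994). Random rotations: characters and random walks on $SO(N)$. *Ann. Probab.* **22** 398–423.
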